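# Probe and Pick: Sharp Regret Bounds for Queue-Aware Task Offloading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fog node that offloads tasks must learn the speeds of its helpers from delayed reports, while these speeds change abruptly and the queues move in every slot. For this problem, Zhu, Liu, Jin and Luo bounded the number of wrong decisions by $\mathcal O(\sqrt{\Upsilon_TT}\log T)$, where $\Upsilon_T$ counts the breakpoints in $T$ slots and the constant is inverse-quadratic in the smallest latency gap. We give an algorithm whose regret needs no gap. With $K$ nodes, $S=\Upsilon_T+1$ and bounded delay, the regret is of order at most
$$\sqrt{KST}\cdot\min\{\sqrt K,\ \sqrt{\log K}\,\log(2+T/S)\}.$$
For bounded $K$, this removes the logarithm and is optimal. We also prove that the bound is optimal, including both logarithms, when $S\ge2$ and $\log^7(T/S)\le K\le(T/S)^{1/8}$.

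## I. Introduction

Fog computing lets a device hand its tasks to nearby nodes. The latency of a task depends on the queue at the chosen node, which is announced, and on the speed of that node, which must be learned. Zhu et al. [1] modeled this as a bandit problem with delayed feedback and abruptly changing speeds. Their algorithm, TOD, adapts discounted UCB [2]. It sends an expected $\mathcal O(\sqrt{\Upsilon_TT}\log T)$ tasks to each node while that node is not the best one. The hidden constant contains $\Delta^{-2}$, where $\Delta$ is the smallest latency gap over all slots. A single near tie between two nodes therefore makes the guarantee vacuous.

Without queue information, regret $\sqrt{KST}$ is attainable up to logarithmic factors [3], even when $S$ is unknown [4]–[6]. These guarantees do not cover a best node that moves in every slot in response to earlier decisions. Hu et al. [7] allow such adaptive contexts in drifting linear bandits, with regret of order $T^{2/3}$ up to logarithms for a fixed drift budget. The strongest bound we can assemble from earlier work combines SquareCB [8] with fixed-share regression [9]. Without delays, it gives $\mathcal O(\sqrt{KMT\log T})$, where $M\le KS$ counts stationary segments node by node. Contexts are also known to force extra factors in stationary linear bandits [10], [11]. Those lower bounds use general feature vectors and do not apply to the present feedback model.

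This paper makes three contributions. Firstly, we obtain regret $\mathcal O(\sqrt{KMT})$ plus a delay term free of $T$. The leading term is optimal for every $K$ when $2K\le M\le T/K$. Secondly, when many nodes can change together, we obtain the leading term $\sqrt{KST\log K}\log(2+T/S)$. Thirdly, we prove a matching lower bound for large networks. In that regime, queue-aware offloading is strictly harder than the ordinary switching bandit, whose regret is $\mathcal O(\sqrt{KST\log(KT/S)})$ [3].

Several ingredients are borrowed. Random exploration at many scales comes from [4], and scale-dependent confidence levels come from [12]. Sampling for as long as a change looks plausible follows [13]. The lower bound uses the second-moment method for sparse mixtures [14]. To our knowledge, the margin-dependent launch rule in Section III and the tree of queue patterns in the Appendix are new.

Section II gives the model. Section III presents the algorithm and its guarantees, and Section IV gives the lower bounds. Section V concludes, and the longer proofs are in the Appendix.

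*Notations*: We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if both directions hold. Logarithms are natural unless a base is shown, and $z_+=\max\{z,0\}$.

## II. System Model

### A. Network Model

We use the model of [1], with $K\ge2$ nodes. In slot $t$, a task of size $L_t$ is sent to one node $I_t$. Its latency at node $i$ would be
$$U_t(i)=L_tT(i)+Q_t(i)W_t(i)+L_tP_t(i).$$
Here $T(i)\ge0$ is the known transmission time per bit and $Q_t(i)$ is the queue length. The variables $W_t(i)$ and $P_t(i)$ are the waiting and processing times per bit. We make the probabilistic and boundedness assumptions explicit.

- **AS-1:** The nonnegative real numbers $L_t$ and $Q_t(i)$ are seen before $I_t$ is chosen. They may depend arbitrarily on the past, including outcomes not yet reported.
- **AS-2:** We have $W_t(i)\in[0,W_{\max}]$, $P_t(i)\in[0,P_{\max}]$ and $L_tT(i)+Q_t(i)W_{\max}+L_tP_{\max}\le\tau_{\max}$.
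- **AS-3:** Given the past, the current sizes and queues, and $I_t$, the means of $W_t(i)$ and $P_t(i)$ are $\mu^W_t(i)$ and $\mu^P_t(i)$. These sequences are unknown and fixed in advance.
- **AS-4:** The report on task $t$ arrives before the decision in slot $t+\tau$, where $\tau=\lceil\tau_{\max}\rceil$. It contains $W_t(I_t)$ if $Q_t(I_t)>0$, and $P_t(I_t)$ if $L_t>0$. Its arrival time may depend on these values.

Slot $t$ is a *breakpoint* of a node if that node's means differ from those in slot $t-1$. Let $\Upsilon_T$ be the number of slots that are a breakpoint of some node. Define
$$S=\Upsilon_T+1,\qquad M=\sum_{i=1}^K\bigl(1+\text{number of breakpoints of node }i\bigr)\le KS.$$

### B. Problem Formulation

Let $\mu_t(i)=L_tT(i)+Q_t(i)\mu_t^W(i)+L_t\mu_t^P(i)$, and let $i_t^*$ minimize it. The normalized regret is
$$R_T=\frac1{\tau_{\max}}\,\mathbb E\sum_{t=1}^T\bigl(\mu_t(I_t)-\mu_t(i_t^*)\bigr)\le T.$$
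The pseudo-regret of [1] is $\zeta_T=\tau_{\max}R_T/T$. Their count of wrong decisions is $\tilde N_T(i)=\sum_t\mathbb 1\{I_t=i\ne i_t^*\}$.

Like TOD, our algorithm is tuned with $T$ and the number of changes. Upper bounds on $M$ or $S$ can replace the true values throughout.

## III. Efficient Offloading Algorithm

### A. Task Offloading with Probes

Each node has two *units*, one for waiting and one for processing. We write $u\in i$ if unit $u$ belongs to node $i$. Their outcomes $Z_t(u)\in[0,1]$ are $W_t(i)/W_{\max}$ and $P_t(i)/P_{\max}$, with means $\theta_t(u)$. Their coefficients $x_t(u)$ are $Q_t(i)W_{\max}/\tau_{\max}$ and $L_tP_{\max}/\tau_{\max}$. With $a_t(i)=L_tT(i)/\tau_{\max}$,
$$\frac{\mu_t(i)}{\tau_{\max}}=a_t(i)+\sum_{u\in i}x_t(u)\theta_t(u),\qquad \sum_{u\in i}x_t(u)\le1.$$
Unit $u$ is *sampled* in slot $t$ if $u\in I_t$ and $x_t(u)>0$. The sample is *read* at the start of slot $t+\tau$, even if it arrives earlier. A set of samples is read when its last member is read.

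The algorithm has one integer parameter $J\ge0$. For $0\le j\le J$, put
$$w=\lceil\log 4K\rceil,\quad \varepsilon_j=2^{-j},\quad \eta_j=\varepsilon_j/16,\quad \nu_j=\eta_j^{-2},\quad m_j=(w+J-j)\nu_j.$$

**Estimates.** Each unit keeps an estimate $p$, initially $0$. For each $j$, its samples are divided in time order into consecutive *$j$-blocks* of $m_j$ samples. A *phase* starts in slot 1 and at each update of $p$.

Suppose that a $j$-block taken entirely in the current phase is read, and that its average $\bar Z$ satisfies $|\bar Z-p|\ge5\eta_j$. Then we update
$$p\leftarrow(\bar Z-\eta_j)_+.\tag{1}$$
If several blocks qualify at once, we use the one with the smallest $j$.

**Probes.** A probe tests whether a unit is faster than its estimate suggests. A *$(j,k)$-probe*, where $j\le k\le J$, collects batches of sizes $v\nu_j,2v\nu_j,4v\nu_j,\dots$, with $v\in\{1,w\}$ specified below. Its last batch is the first one of size at least $2m_j$.

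The probe is *active* while collecting a batch, and then *idle* until that batch is read. The batch *passes* if its average is at most $p-6\eta_j$. If it passes and is not the last batch, the next batch begins. Otherwise the probe is removed. Every sample of a unit goes to its blocks and to all its active probes. An update (1) removes all probes of the unit.

**Decision.** The bonus $b_t(u)$ is the largest $\varepsilon_k$ among the active $(j,k)$-probes of $u$, or $0$ if there is none. We select
$$I_t\in\arg\min_i\hat\mu_t(i),\qquad \hat\mu_t(i)=a_t(i)+\sum_{u\in i}x_t(u)\bigl(p_t(u)-b_t(u)\bigr).\tag{2}$$
The *margin* of a unit $u\in i$ is
$$g_t(u)=b_t(u)+\hat\mu_t(i)-\hat\mu_t(I_t)\ \ge\ b_t(u).$$
Its *class* in slot $t$ is the largest $k\in\{0,\dots,J\}$ with $g_t(u)<\varepsilon_k$, if there is one.

**Launching.** One of two rules is used.

- *Rule A* has $v=1$ and $\gamma=K2^J$. At the end of a slot, a unit of class $k$ launches a $(j,k)$-probe, independently for each $j\le k$, with probability
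$$\lambda_{j,k}=2^{(k-j)/2}\varepsilon_j/\gamma\le1.$$
- *Rule B* has $v=w$ and $\gamma=wK2^J$. For each $j$, every unit launches a $(j,j)$-probe at the start of each of its phases and in each slot divisible by $H_j=\gamma2^j$.

> **Algorithm 1: TOP (Task Offloading with Probes).** In each slot $t$:
> 1. Read the samples of slot $t-\tau$, apply (1), and advance or remove probes.
> 2. Under Rule B, launch the probes that are due.
> 3. Offload task $t$ according to (2).
> 4. Under Rule A, compute the classes and launch probes.

The factor $2^{(k-j)/2}$ is what removes the logarithm. A test at a margin $2^d$ times smaller than the suspected change is $2^d$ times cheaper, and Rule A runs it $2^{d/2}$ times more often. Its total cost and the wait for it then both scale as $2^{-d/2}$, which is summable over $d$.

### B. Performance Analysis

**Proposition 1.** *Use Rule A with the smallest $J\ge0$ such that $4^J\ge T/(KM)$. Then*
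$$R_T\lesssim\sqrt{KMT}+M\tau\log^2(2\tau).$$

**Proposition 2.** *Use Rule B with the smallest $J\ge0$ such that $4^J\ge T/(wKS)$. Then*
$$R_T\lesssim\sqrt{KST\log K}\,\log(2+T/S)+KS\tau\log^2(2\tau).$$

Both are proved in Appendix A. Neither assumes a minimum gap, a minimum size of change, or a minimum distance between breakpoints. Using $M\le KS$ and choosing the better rule gives the rate in the abstract. The next statement allows a direct comparison with [1].

**Proposition 3.** *Tune Rule A with $KS$ in place of $M$. For every $\Delta>0$,*
$$\mathbb E\sum_{t=1}^T\mathbb 1\{\mu_t(I_t)-\mu_t(i_t^*)\ge\Delta\}\lesssim\frac{\tau_{\max}K}{\Delta}\Bigl(\sqrt{ST}+S\tau\log^2(2\tau)\Bigr).$$
*If all gaps are at least $\Delta$, this bounds $\sum_i\mathbb E[\tilde N_T(i)]$. For fixed $K$ and $\tau_{\max}$, we have $\zeta_T=\mathcal O(\sqrt{S/T})$ with no gap condition.*

*Proof.* Each counted slot contributes at least $\Delta/\tau_{\max}$ to the normalized regret. Apply Proposition 1, and use $S\le T$ for the last claim. ∎

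With its recommended discount factor, the bound of [1] summed over nodes has order $\tau_{\max}K(1+\Delta^{-2})\sqrt{\Upsilon_TT}\log T$. In the leading term, Proposition 3 removes $\log T$ and replaces $1+\Delta^{-2}$ by $\Delta^{-1}$. It also gives $\zeta_T\to0$ whenever $\Upsilon_T=o(T)$.

## IV. Performance Limits

The lower bounds use the following instances. Set $T(i)=0$, $W_t(i)=W_{\max}$ and $L_tP_{\max}=\tau_{\max}/2$. Set $Q_t(i)W_{\max}=o_t(i)\tau_{\max}/2$ for an *offset* $o_t(i)\in[0,1]$. Let $P_t(i)/P_{\max}$ be Bernoulli with mean $\theta_t(i)$.

The normalized mean latency is then half of the *loss* $o_t(i)+\theta_t(i)$. We may give the policy its reports immediately, since it can simulate the delays.

**Proposition 4.** *If $KS\le T$, every policy has $R_T\gtrsim\sqrt{KST}$ on some instance with at most $S-1$ breakpoints. If $2K\le M\le T/K$, every policy has $R_T\gtrsim\sqrt{KMT}$ on some instance with at most $M$ node segments.*

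*Proof.* This is the standard concatenation argument, with zero offsets. We use [3, Theorem 5.1 and its proof]. For $n\ge K$, there is a gap such that, if one uniformly random arm has its Bernoulli mean lowered from $1/2$ by this gap, every policy has expected pseudo-regret $\gtrsim\sqrt{Kn}$ in $n$ rounds.

Concatenating $S$ independent copies of length $\lfloor T/S\rfloor$ proves the first claim. At most two nodes change at each junction. Taking $S=1+\lfloor(M-K)/2\rfloor\in[M/4,M]$ proves the second. ∎

**Proposition 5.** *Let $S\ge2$ and $2\le K\le(T/S)^{1/8}$. For every policy, there is an instance with at most $S-1$ breakpoints on which*
$$R_T\gtrsim\sqrt{KST\log K}\cdot\min\{K^{1/7},\ \log(T/S)\}.$$

The proof is in Appendix B. For fixed $\tau_{\max}$, the propositions determine the minimax regret up to constants in three regimes.

| Constraint | Range | Minimax regret |
|---|---|---|
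| $M$ node segments | $2K\le M\le T/K$ | $\sqrt{KMT}$ |
| $S-1$ breakpoints | $K$ bounded, $KS\le T$ | $\sqrt{ST}$ |
| $S-1\ge1$ breakpoints | $\log^7(T/S)\le K\le(T/S)^{1/8}$ | $\sqrt{KST\log K}\,\log(T/S)$ |

## V. Conclusion

For queue-aware offloading under abrupt changes, the minimum gap can always be removed from the regret bound. The logarithm of the horizon can be removed in small networks and is necessary in large ones.

The exact rate in terms of $S$ remains open outside the ranges in the table, and we do not claim that the delay term is sharp. Proposition 5 is asymptotic, with constants far from practical values. It uses the freedom in AS-1, so specific queue dynamics may permit smaller regret. As in [1], the benchmark is the best node for the current queues.

## VI. Appendix

### A. Proof of Propositions 1 and 2

Write $e_t(u)=p_t(u)-\theta_t(u)\in[-1,1]$. Then
$$\mu_t(i)/\tau_{\max}=\hat\mu_t(i)+\sum_{u\in i}x_t(u)\bigl(b_t(u)-e_t(u)\bigr).$$
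The coefficients of a node sum to at most one, and $\hat\mu_t(i_t^*)\ge\hat\mu_t(I_t)$. Hence the normalized regret in slot $t$ is at most
$$\sum_{u\text{ sampled}}\bigl(|e_t(u)|+b_t(u)\bigr)+\sum_{u\in i_t^*}x_t(u)\bigl(e_t(u)-g_t(u)\bigr).$$
It follows that $R_T\le\mathbb E[X_1+X_2+X_3]$, where
$$X_1=\sum_t\sum_{u\text{ sampled}}|e_t(u)|,\quad X_2=\sum_t\sum_{u\text{ sampled}}b_t(u),\quad X_3=\sum_t\max_u\bigl(e_t(u)-g_t(u)\bigr)_+.$$

Below, the past includes all earlier outcomes, whether or not they have been read. Consider the next $n$ samples of a unit after a stopping time. By AS-3 and the Azuma–Hoeffding inequality, for either sign and $z>0$,
$$\mathbb P\Bigl(\text{all $n$ are taken and }\pm\sum(Z_t-\theta_t)\ge nz\ \Big|\ \text{past}\Bigr)\le e^{-2nz^2}.\tag{3}$$

**Step 1: Estimation errors.** Call a completed $j$-block *inaccurate* if $|\sum(Z_t-\theta_t)|>m_j\eta_j$, and *accurate* otherwise. By (3), a block that has begun becomes inaccurate with conditional probability at most $e^{-2(J-j)}/(8K^2)$. At most $2T/m_j+2K$ $j$-blocks begin over all units.

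Let $F$ be the total number of inaccurate blocks, and put $N=M+F$. Since $4<e^2$, summing over $j$ gives
$$\mathbb EN\lesssim M+T4^{-J}/K^2.\tag{4}$$

Cut the time axis of each unit at its updates and at the breakpoints of its node. Call the resulting intervals *pieces*. The error $e$ is constant on a piece. A piece has *level* $j\in\{0,\dots,J\}$ if $\varepsilon_j/2<|e|\le\varepsilon_j$.

A piece is *regular* if it begins with an update by an accurate block, and the node's means are constant from that block's first sample through the piece's first slot. Over all units, the irregular pieces are of three kinds.

- At most $2M$ begin in slot 1 or at a breakpoint.
- At most $F$ begin with an update by an inaccurate block.
- Each remaining one starts the phase following a phase that contains a breakpoint. There are at most $2M$ of these.

Thus at most $4N$ pieces are irregular.

If a $j$-block starts a regular piece, then the preceding piece has $|e|\ge4\eta_j$, and the new piece has $e\in[-2\eta_j,0]$. So $|e|$ at least halves at each step of a sequence consisting of an irregular piece and the regular pieces following it. Such a sequence has at most $J+4$ pieces and visits each level at most once. In particular,
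$$\#\{\text{phases}\}\le4(J+4)N,\qquad \#\{\text{pieces with }e>0\}\le4N.\tag{5}$$

We will use the following observation twice.

> $(*)$ If $|e|>\varepsilon_j/2$ on a piece, then every $j$-block that is both taken and read within the piece is inaccurate.

Indeed, an accurate block would have $|\bar Z-p|>7\eta_j$ and would start a new piece.

A piece of level $j$ therefore has at most $\tau+(2+f)m_j$ samples, where $f$ counts the inaccurate $j$-blocks inside it. Pieces without a level contribute at most $\varepsilon_JT$ to $X_1$. Since $\sum_j\varepsilon_jm_j\lesssim w2^J$, we obtain
$$X_1\lesssim\varepsilon_JT+N(w2^J+\tau).\tag{6}$$

**Step 2: A single probe.** A $(j,k)$-probe has at most $\rho=3+\log_2(w+J)$ batches. It collects at most $8m_j$ samples and is idle in at most $\rho\tau$ slots. Suppose it is launched in a piece with error $e$, and condition on the past at its launch.

*(a) If $e\le\varepsilon_j/4$, the expected number of samples it collects within that piece is at most $2v\nu_j$.*

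A pass within the piece requires $\bar Z-\theta\le-2\eta_j$, which has conditional probability at most $e^{-8}$ by (3). The expectation is therefore at most $\sum_{r\ge0}2^rv\nu_je^{-8r}\le2v\nu_j$.

*(b) If $e>\varepsilon_j/2$, it is removed in a slot of that piece with probability at most $\delta=2e^{-8v}+1/(8K^2)$.*

A failure within the piece requires $\bar Z-\theta>2\eta_j$. The total probability of this is at most $\sum_{r\ge0}\exp(-8\cdot2^rv)\le2e^{-8v}$. The only other possibility is that the last batch is read within the piece. This batch contains a whole $j$-block, and the first such block must be inaccurate by $(*)$. That has probability at most $1/(8K^2)$.

We have $\delta\le1/2$ under Rule A and $\delta\le1/K$ under Rule B.

**Step 3: Bonuses.** Attribute each positive term of $X_2$ to an active $(j,k)$-probe attaining the bonus. There are three cases.

1. The probe was launched in an earlier piece. The current piece then begins at a breakpoint, and the sample is among its first $8m_j+\rho\tau$ samples. These terms total at most
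$$2M\sum_{j\le k}\varepsilon_k(8m_j+\rho\tau)\lesssim M(w2^J+\rho\tau).$$
2. The probe was launched in the current piece and $e>\varepsilon_j/4$. The bonus is at most $4|e|$, so these terms total at most $4X_1$.
3. The probe was launched in the current piece and $e\le\varepsilon_j/4$. By Step 2(a), these terms have expected total at most $2\Lambda$, where $\Lambda=\mathbb E\sum_{\text{launches}}\varepsilon_kv\nu_j$.

Under Rule A, a unit has at most one class per slot, and
$$\sum_{j\le k}\lambda_{j,k}\varepsilon_k\nu_j=\frac{256}\gamma\sum_{j\le k}2^{-(k-j)/2}\lesssim\frac1\gamma$$
for each $k$. Hence $\Lambda\lesssim KT/\gamma=\varepsilon_JT$.

Under Rule B, the periodic launches contribute at most
$$2K\sum_j\frac T{H_j}\varepsilon_jw\nu_j\lesssim(J+1)\varepsilon_JT.$$
Each phase start contributes $\sum_j\varepsilon_jw\nu_j\lesssim w2^J$. By (5), $\Lambda\lesssim(J+1)(\varepsilon_JT+w2^J\,\mathbb EN)$.

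**Step 4: Missed opportunities.** Errors $e\le\varepsilon_J/2$ contribute at most $\varepsilon_JT$ to $X_3$. Call a piece *pessimistic* if $e>\varepsilon_J/2$. By (5), there are at most $4N$ such pieces. This property is determined at the first slot of a piece, so conditional bounds for individual pieces can be summed.

Fix a pessimistic piece of level $j$. A slot contributes only if $g_t(u)<e$, and then it contributes at most $\varepsilon_j$. In such a slot, the unit has a class $k\ge j$.

*Rule A.* Fix $k\ge j$. In a slot of class $k$, we have $b_t(u)\le g_t(u)<\varepsilon_k$, so no $(j,k)$-probe is active. Wait for a launch of such a probe, follow that probe until its removal, and repeat until the piece ends.

Each wait contains at most $1/\lambda_{j,k}$ slots of class $k$ in expectation. While the followed probe exists, slots of class $k$ occur only when it is idle, so there are at most $\rho\tau$ of them. By Step 2(b), each cycle is followed by another with conditional probability at most $1/2$. The expected contribution of the piece is thus at most
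$$\sum_{k=j}^J2\varepsilon_j\bigl(\lambda_{j,k}^{-1}+\rho\tau\bigr)\le2\gamma\sum_{d\ge0}2^{-d/2}+2(J+1)\rho\tau\lesssim\gamma+(J+1)\rho\tau.$$

*Rule B.* Call a slot *$j$-recent* if it is among the $H_j$ slots starting at some breakpoint. Because $X_3$ takes a maximum over units, all contributions from level-$j$ pieces in $j$-recent slots total at most $\varepsilon_jSH_j=S\gamma$. Summing over $j$ gives $(J+1)S\gamma$.

For the other slots, use the same cycles with $(j,j)$-probes, none of which is active in a contributing slot. If the piece starts a phase, the first wait is empty. Otherwise the piece starts at a breakpoint, and the first wait contains only $j$-recent slots.

Later waits last at most $H_j$ slots each, and their expected number is at most $\delta/(1-\delta)\le2/K$. The remaining expected contribution of the piece is at most
$$\varepsilon_j(2\rho\tau+2H_j/K)\le2\rho\tau+2w2^J.$$

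**Step 5: Summation.** Combine (6) with Steps 3 and 4, and use $w\lesssim K$:
$$\text{Rule A:}\quad R_T\lesssim2^{-J}T+\mathbb EN\,\bigl(K2^J+(J+1)\rho\tau\bigr),$$
$$\text{Rule B:}\quad R_T\lesssim(J+1)\bigl(2^{-J}T+(KS+\mathbb EN)w2^J\bigr)+\mathbb EN\,\rho\tau.$$

For $y\ge1$, considering $y\le\tau^2$ and $y>\tau^2$ separately shows that
$$\tau\log^2(2y)\lesssim y+\tau\log^2(2\tau).$$
Under Rule A, apply this with $y=K2^J$, for which $(J+1)\rho\lesssim\log^2(2y)$. Under Rule B, apply it with $y=w2^J$, for which $\rho\lesssim\log^2(2y)$.

With the stated choices of $J$, (4) gives $\mathbb EN\lesssim M$ and $\mathbb EN\lesssim KS$, respectively. If $T<KM$, or respectively $T<wKS$, the claim follows from $R_T\le T$. Otherwise $2^J\asymp\sqrt{T/(KM)}$, or respectively $2^J\asymp\sqrt{T/(wKS)}$. Substitution proves both propositions. ∎

### B. Proof of Proposition 5

Proposition 4 covers bounded $K$, so assume that $K$ exceeds a sufficiently large absolute constant. The symbols $J$ and $r$ are defined afresh in this subsection.

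We construct $\lfloor S/2\rfloor$ consecutive frames. In each frame, one breakpoint hides improvements of $J$ different sizes. At every size, the policy must pay either for searching or for missing the improvement.

**Step 1: Parameters.** Put $n=T/S$ and
$$J=\Bigl\lfloor\min\bigl\{K^{1/7},\tfrac1{16}\log_2n\bigr\}\Bigr\rfloor,\quad r=\Bigl\lfloor\frac{\log K}{2560}\Bigr\rfloor,\quad \beta=\Bigl\lfloor\frac{K-1}{32J^4}\Bigr\rfloor,\quad B=2J^3\beta.$$
Then $\beta\gtrsim K^{3/7}$ and $JrB\asymp K\log K$.

Let $\alpha$ be the smallest power of $1/2$ with $3JrB/\alpha^2\le T/\lfloor S/2\rfloor$. Thus $\alpha^2\asymp K\log K/n$. For $1\le j\le J$, define
$$\alpha_j=2^{J-j}\alpha,\qquad s_j=\frac B{\alpha\alpha_j},\qquad h_j=Jrs_j,\qquad D=\frac{J^2rB}\alpha.$$
Since $4^J\le n^{1/8}$ and $K\le n^{1/8}$, we have $\alpha_1\lesssim n^{-3/8}\sqrt{\log n}$ and $\alpha_1^2D\lesssim n^{-3/16}\log^{5/2}n$. As $n\ge K^8$ is large,
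$$\alpha_1\le1/8,\qquad D\le\alpha_1^{-2}.\tag{7}$$
The numbers $s_j$, $h_j$ and $D$ are integers, and $h_{j+1}=2h_j$.

**Step 2: A deterministic schedule.** A frame has $3h_J$ slots. We arrange intervals, called *windows*, in a binary tree. The root is the last third of the frame and has level $J$. For $j\ge2$, the children of a level-$j$ window $[s,s+h_j)$ are the two halves of $[s-h_j,s)$, and they have level $j-1$.

There are $2^{J-j}$ disjoint windows of level $j$. Every descendant of $[s,s+h_j)$ lies in $[s-2h_j,s)$. Divide each level-$j$ window into $J$ equal *runs*, and each run into $r$ *stages* of length $s_j$.

Choose $8J$ disjoint groups of $2B$ nodes among nodes $1,\dots,K-1$. We assign a group to each run so that the following holds.

> **(G)** A level-$j$ run ending at time $y$ has a different group from every other run of level at least $j$ that meets $[y-3h_j,y)$.

Assign groups greedily, by decreasing level and in time order within a level. The runs relevant to (G) have then already been assigned. Their number is at most $\sum_{j'=j}^J(3J2^{j-j'}+2)<8J$, so a group is always available.

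By (G), overlapping runs have different groups. Also, two level-$j$ runs with the same group end at least $3h_j$ apart.

**Step 3: Offsets and means.** When a window of level at least 2 starts, it picks one child by a fair coin. The other child and all its descendants are *discarded*. The windows that are never discarded form a *chain* $C_1,\dots,C_J$. They are disjoint and occur in this order.

When a run starts, its *roster* consists of the first $B$ unlocked nodes of its group. All nodes are unlocked at the start of the frame. The roster is split in a fixed way into $2J^3$ *bags* of $\beta$ nodes. When the run ends, one bag is drawn uniformly and *locked* until the run's window is discarded. Simultaneous events are processed in the order draws, coins, rosters.

A roster always exists. At any time, each level has at most two started windows that have no started parent. Every started, undiscarded window lies on the path of picks from one of these. So there are at most $2J^2$ such windows, and at most $2J^3\beta=B$ nodes are locked.

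Node $K$ always has offset $0$. In each stage of a level-$j$ run, a roster node is *open*, with offset $\alpha_j$, until it has been selected $\alpha_j^{-2}$ times in that stage. It is then *exhausted* for the rest of the stage. Any node other than $K$ that is not open is *closed* and has offset $1$.

Let $\omega$ collect the coins and draws. Let $\mathcal I$ be the union of the $J^2$ disjoint bags locked by runs of the chain. Each $i\in\mathcal I$ thus has an *own run* in the chain. Let $t_0$ be the start of $C_1$. We compare two laws.

- Under $\mathbb P_0$, all means equal $1/2$.
- Under $\mathbb P_1$, each node of $\mathcal I$ joins a set $A$ independently with probability $\pi=1600e^{128r}/\beta$. A node of $A$ whose own run lies in $C_j$ has mean $1/2-2\alpha_j$ from $t_0$ to the end of the frame. All other means equal $1/2$.

Here $\pi<1$, since $e^{128r}\le K^{1/20}$. Both $\omega$ and $A$ can be drawn before play. The offsets depend only on $\omega$ and on past decisions, in the same way under both laws.

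**Step 4: Changed nodes are rarely sampled.** Take $i\in\mathcal I$ whose own run has level $j$ and ends at time $y$. The node is closed from $y$ onward, and $t_0\ge y-3h_j$. By (G), during $[t_0,y)$ it is open only in its own run and in runs of lower level. In the latter, its offset is at least $2\alpha_j$.

Consequently, a node has loss below $1/2$ only if it belongs to $A$ and is open in its own run. Its loss is then $1/2-\alpha_j$. Always selecting node $K$ therefore has regret at most $\sum_j\alpha_jh_j=D$ in the frame.

Selecting a closed node costs at least $1/2$ under either law. Modify the policy so that it selects node $K$ after its $D$-th closed selection. This multiplies its regret in the frame by at most three. We analyze the modified policy.

The own run allows at most $r\alpha_j^{-2}$ open selections of $i$. For $d\ge1$, at most $2^d+1$ runs of level $j-d$ with the same group meet $[t_0,y)$. Each allows at most $4^{-d}r\alpha_j^{-2}$ open selections. By (7), the number of selections of $i$ from $t_0$ onward is at most
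$$r\alpha_j^{-2}\Bigl(1+\sum_{d\ge1}(2^d+1)4^{-d}\Bigr)+D\le4r\alpha_j^{-2}.\tag{8}$$

**Step 5: The two laws are close.** Let $\ell_i$ be the likelihood ratio of these samples, for mean $1/2-2\alpha_j$ against mean $1/2$. Under $\mathbb P_0$, given $\omega$ and the past, each factor equals $1\pm4\alpha_j$ with equal probability. Its mean is $1$ and its second moment is at most $e^{16\alpha_j^2}$. The mean of its reciprocal is at most $e^{32\alpha_j^2}$.

Only one node is sampled per slot. Dividing each squared or reciprocal factor by its bound therefore turns the products below into supermartingales. By (8), for $A,A'\subseteq\mathcal I$,
$$\mathbb E_0\Bigl[\prod_{i\in A}\ell_i\prod_{i\in A'}\ell_i\,\Big|\,\omega\Bigr]\le e^{64r|A\cap A'|},\qquad \mathbb E_0[\ell_i^{-1}\mid\omega]\le e^{128r}.\tag{9}$$

The density of $(\omega,\text{history})$ under $\mathbb P_1$ with respect to $\mathbb P_0$ is $\ell=\prod_{i\in\mathcal I}(1-\pi+\pi\ell_i)$. Averaging (9) over independent $A$ and $A'$ gives
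$$\log\mathbb E_0\ell^2\le J^2\beta\pi^2e^{64r}\lesssim\frac{J^2e^{320r}}\beta\lesssim K^{2/7+1/8-3/7}=K^{-1/56}.$$
The total variation distance between the two laws of $(\omega,\text{history})$ is at most $\frac12(\mathbb E_0\ell^2-1)^{1/2}$. For large $K$, this is at most $1/25$.

Put $\kappa=e^{-128r}/200$, so that $\pi\kappa\beta=8$. By (9), $\mathbb P_0(\ell_i<\kappa\mid\omega)\le1/200$. For each of the $J^2$ bags forming $\mathcal I$, Markov's inequality gives
$$\mathbb P_0\bigl(\text{more than $\beta/8$ of its nodes have }\ell_i<\kappa\bigr)\le1/25.\tag{10}$$

**Step 6: Every stage has a price.** Let $R^{(0)}$ and $R^{(1)}$ be the expected regrets in the frame under the two laws, measured in loss. Fix a level $j$ and one of the $Jr$ stage positions within a window. Let $\sigma$ be the stage at this position in $C_j$. Call a stage *busy* if at least $B/2$ of its roster nodes become exhausted, and put $q=\mathbb P_0(\sigma\text{ is busy})$.

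Under $\mathbb P_0$, the play up to the end of any fixed stage is independent of the bag draw of its run. It is also independent of the coins of its window's ancestors, since all these choices are used only later. Hence $q$ is the average, over the $2^{J-j}$ windows of level $j$, of the probability that the stage at this position is busy.

The open selections from the roster of a busy stage cost at least $B/(2\alpha_j)$. No selection is counted for two stages, because overlapping runs have different groups. This position therefore contributes at least
$$q\,2^{J-j}\frac B{2\alpha_j}=q\,\frac B{2\alpha}\tag{11}$$
to $R^{(0)}$.

Now let $V$ be the set of nodes that are not exhausted in $\sigma$ and belong to the bag locked by its run. If a stage is not busy, at least a third of its bags contain at least $\beta/4$ unexhausted nodes. The same independence gives $\mathbb P_0(|V|\ge\beta/4)\ge(1-q)/3$. By (10) and the total variation bound,
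$$\mathbb P_1\Bigl(\pi\sum_{i\in V}\ell_i\ge1\Bigr)\ge\frac{1-q}3-\frac2{25}.\tag{12}$$

Under $\mathbb P_1$, given $\omega$ and the history, the events $\{i\in A\}$ are independent with odds $\pi\ell_i/(1-\pi)$. On the event in (12), the conditional probability that $A\cap V$ is empty is therefore at most $\prod_{i\in V}(1+\pi\ell_i)^{-1}\le1/2$.

If $A\cap V$ is nonempty, a node of loss $1/2-\alpha_j$ is available throughout $\sigma$. By Step 4, only open nodes of this bag can have loss below $1/2$ during $\sigma$. They receive at most $\beta\alpha_j^{-2}\le s_j/2$ selections. The regret in $\sigma$ is then at least $\alpha_js_j/2=B/(2\alpha)$.

The stages of the chain are disjoint in time. Together with (11), this shows that each position contributes to $R^{(0)}+R^{(1)}$ at least
$$\frac B{2\alpha}\Bigl(q+\frac{1-q}6-\frac1{25}\Bigr)\ge\frac B{16\alpha}.$$
Summing over the $J$ levels and the $Jr$ positions gives $R^{(0)}+R^{(1)}\ge D/16$. The unmodified policy thus has regret at least $D/96$ under the equal mixture of the two laws.

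**Step 7: Concatenation.** Use an independent copy of this mixture in each of the $\lfloor S/2\rfloor$ frames, and keep the last means in any remaining slots. The means change only at the times $t_0$ and between frames, so there are at most $S-1$ breakpoints.

Conditionally on earlier frames, the policy acts as a randomized policy in the current frame, and Step 6 applies. The average regret over our random instances is therefore at least a constant times
$$SD=SJ\,\frac{JrB}\alpha\asymp J\sqrt{KST\log K}.$$
Some fixed realization of the mixture choices, of $\omega$ and of $A$ in all frames attains this average. It defines an instance satisfying AS-1 to AS-4. Since $J\asymp\min\{K^{1/7},\log(T/S)\}$, the proof is complete. ∎
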